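# A Sharp Pessimism Threshold for Adversarially Trained Actor Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially Trained Actor Critic (ATAC; Cheng et al., 2022) is an offline reinforcement learning algorithm with *robust policy improvement*: its output is no worse than the behavior policy across a wide range of the pessimism hyperparameter $\beta$. This is proved for a mixture of all iterates, although what one deploys is a single iterate. We ask for which $\beta$ the last iterate is safe, and we find a sharp threshold for convex critic classes and the multiplicative-weights actor. *1)* If $\beta\le 1/(2V_{\max})$, the last iterate globally solves the maximin problem of relative pessimism, and is safe. *2)* For every larger $\beta$, the last iterate can fall almost $\gamma V_{\max}$ below the behavior policy, despite exact realizability and completeness, unlimited data and vanishing regret. At the same threshold, the maximin value changes from the optimum of a convex program to a quantity that is NP-hard to approximate. The cause is a change of sign in the weights that the critic implicitly puts on states. Clipping these weights gives an algorithm whose last iterate is safe for every $\beta=o(N)$, where $N$ is the sample size, and competes with all covered policies at rate $N^{-1/2}$ for a tuned $\beta$.

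## 1 Introduction

Offline reinforcement learning (RL) is used where a bad deployment is costly, so a learned policy should at least match the policy that collected the data. Because hyperparameters are hard to choose offline, this guarantee should not depend on choosing them well.

Cheng et al. (2022) obtain such a guarantee from *relative pessimism*. Their critic looks for a value function under which the actor is worse than the behavior policy, and pays $\beta$ times its squared Bellman error. The actor answers with a no-regret update. The result is safe for every $\beta=o(N)$. In this analysis no value of $\beta$ is special: the algorithm moves gradually from imitation at $\beta=0$ to reward maximization at large $\beta$.

However, the analysis concerns a random choice among all iterates, and it does not show that any iterate solves the game between actor and critic. The same holds for the later pessimistic actor-critic analyses that we know of (Appendix A). Cheng et al. note the missing last-iterate guarantee, and they test experimentally whether individual iterates are safe. This suggests a question.

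> *For which $\beta$ does ATAC solve its game, and for which $\beta$ is the policy it ends with safe?*

In this paper we show that both parts have the same answer, $\beta\le1/(2V_{\max})$.

| Convex critic class | $\beta\le 1/(2V_{\max})$ | $\beta>1/(2V_{\max})$ |
|---|---|---|
| Maximin equals minimax | always | not always |
| Maximin value | convex program | NP-hard to approximate |
| Worst-case loss of the last iterate | tends to $0$ | at least $(\gamma-\varepsilon)V_{\max}$ |

The transition is discontinuous. Any fixed excess over the threshold allows the last iterate to lose nearly all of the behavior policy's return, on instances that satisfy the assumptions of the original analysis. The proof also suggests a remedy. Making the Bellman penalty linear for large overestimates restores the last-iterate guarantee over the whole range of $\beta$.

## 2 Preliminaries

**Markov Decision Process** We use the notation of Cheng et al. (2022). The state and action spaces $\mathcal S,\mathcal A$ are finite, and no upper bound depends on $|\mathcal S|$. The initial state is $s_0$, the discount is $\gamma$, and rewards lie in $[0,(1-\gamma)V]$, where $V:=V_{\max}$. A stationary policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, Bellman operator $\mathcal T^\pi$ and normalized discounted occupancy $d^\pi$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and $\mathbb E_\pi$ for expectation under $d^\pi$.

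**Offline RL** The dataset $\mathcal D$ has $N$ i.i.d. tuples $(s,a,r,s')$, with $(s,a)$ drawn from the occupancy of a behavior policy. Both that policy and its occupancy are denoted by $\mu$.

**Relative Pessimism** Define

$$\mathcal L_\mu(\pi,f)=\mathbb E_\mu[f(s,\pi)-f(s,a)],\qquad G(\pi,f)=\mathcal L_\mu(\pi,f)+\beta\|f-\mathcal T^\pi f\|_{2,\mu}^2 .$$

For a critic class $\mathcal F$, let $\Phi(\pi)=\min_{f\in\mathcal F}G(\pi,f)$, with minimizer $f^\pi$. Let $\Phi^\star$ be the maximum of $\Phi$ over all stationary policies. Since $\mathcal L_\mu(\mu,f)=0$, we have $\Phi^\star\ge0$. If $Q^\pi\in\mathcal F$, the performance difference lemma gives

$$\mathcal L_\mu(\pi,f^\pi)\le\Phi(\pi)\le G(\pi,Q^\pi)=(1-\gamma)(J(\pi)-J(\mu)).\tag{1}$$

The Stackelberg leader of Cheng et al. maximizes the leftmost term. We study $\Phi$, which is the tighter certificate of improvement and is the maximin objective in their comparison with CQL.

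**The Algorithm** ATAC with the multiplicative-weights actor starts from the uniform policy $\pi_1$ and iterates

$$f_k\in\arg\min_{f\in\mathcal F}G_{\mathcal D}(\pi_k,f),\qquad \pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta f_k(s,a)}.\tag{2}$$

Writing $y=r+\gamma f(s',\pi)$, the empirical objective is

$$G_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}[f(s,\pi)-f(s,a)]+\beta\max_{g\in\mathcal F}\mathbb E_{\mathcal D}\big[(f(s,a)-y)^2-(g(s,a)-y)^2\big].$$

The *population run* uses $G$ in place of $G_{\mathcal D}$. We measure optimization error by

$$\omega_K=\frac{\log|\mathcal A|}{\eta K}+\frac{\eta V^2}{8}(2+\log K).$$

The step size $\eta=\sqrt{\log|\mathcal A|/(2V^2K)}$ of Cheng et al. gives $\omega_K=\tilde O(V/\sqrt K)$.

**Function Approximation** Throughout, $\mathcal F\subseteq[0,V]^{\mathcal S\times\mathcal A}$ is convex and compact. Let $\Pi$ be any fixed class that contains all possible iterates. By convexity, $\{\pi\propto e^{\eta kf}:f\in\mathcal F,\ 0\le k<K\}$ is such a class. We invoke the following assumptions only where stated.

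**Assumption 1** (Realizability). $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$.

**Assumption 2** (Completeness). $\mathcal T^\pi\mathcal F\subseteq\mathcal F$ for all $\pi\in\Pi$.

For a failure probability $\delta$, let $d=\log(e\,\mathcal N_{\mathcal F}\mathcal N_\Pi/\delta)$. Here $\mathcal N_{\mathcal F}$ is the $V/N$-covering number of $\mathcal F$ in sup norm, and $\mathcal N_\Pi$ is the $1/N$-covering number of $\Pi$ in the metric $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

## 3 Two Phases of the Relative Pessimism Game

We first study the game at the population level. The objective $G$ is *convex* in the maximizing variable $\pi$, so the standard convex-concave minimax theorem does not apply. We use a monotonicity property instead.

### 3.1 Monotone Objectives

**Definition 3.** An objective $H(\pi,f)$ is *$B$-monotone* if

$$H(\pi,f)=\max_{(m,\ell)\in\mathcal K}\ \langle m,f(\cdot,\pi)\rangle+\ell(f),$$

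where $\mathcal K$ is a compact set of pairs, each consisting of a nonnegative measure $m$ on $\mathcal S$ of mass at most $B$ and an affine function $\ell$.

Such objectives obey a performance difference inequality, however strongly $\mathcal F$ couples the states.

**Lemma 4.** *Let $H$ be $B$-monotone and let $\Phi_H(\pi)=\min_{f\in\mathcal F}H(\pi,f)$. For each $\pi$ there is a measure $m_\pi\ge0$ of mass at most $B$ such that*

$$\Phi_H(\pi)-H(\pi',f)\le\langle m_\pi,\ f(\cdot,\pi)-f(\cdot,\pi')\rangle\qquad\text{for all }\pi'\text{ and all }f\in\mathcal F .$$

*Proof.* Replacing $\mathcal K$ by its convex hull does not change $H$. For fixed $\pi$, the maximand is affine in $f$ and affine in $(m,\ell)$. The minimax theorem therefore gives a pair $(m_\pi,\ell_\pi)$ with $\langle m_\pi,f(\cdot,\pi)\rangle+\ell_\pi(f)\ge\Phi_H(\pi)$ for all $f\in\mathcal F$. Combine this with $H(\pi',f)\ge\langle m_\pi,f(\cdot,\pi')\rangle+\ell_\pi(f)$. ∎

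**Proposition 5.** *If $0\le\beta\le1/(2V)$, then $G$ is $2$-monotone.*

*Proof.* Since $\mu$ is an occupancy, $\mathbb E_\mu f(s,\pi)=(1-\gamma)f(s_0,\pi)+\gamma\,\mathbb E_\mu f(s',\pi)$. For $|x|\le V$ we have $\beta x^2=\max_{|\xi|\le2\beta V}(\xi x-\xi^2/4\beta)$. Apply this pointwise to $x=\mathcal T^\pi f-f$:

$$G(\pi,f)=\max_{\|\xi\|_\infty\le2\beta V}(1-\gamma)f(s_0,\pi)+\mathbb E_\mu\Big[(1+\xi)\big(\gamma f(s',\pi)-f(s,a)\big)+\xi r-\frac{\xi^2}{4\beta}\Big].\tag{3}$$

Here $\xi=\xi(s,a)$, and the terms in $\xi$ are absent if $\beta=0$. When $2\beta V\le1$, the weight $1+\xi$ lies in $[0,2]$. The coefficient of $f(\cdot,\pi)$ is then a nonnegative measure of mass at most $2$. ∎

**Relative vs. absolute pessimism** The "$1$" in the weight $1+\xi$ comes from the comparison with the behavior policy. For the absolute pessimism of Xie et al. (2021), the same calculation gives the weight $\xi$, which can be negative for every $\beta>0$.

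### 3.2 Solving the Game

**Theorem 6.**

*(i) If $\beta\le1/(2V)$, then*

$$\Phi^\star=\min_{f\in\mathcal F}\max_\pi G(\pi,f)=\min_{f\in\mathcal F}\ \mathbb E_\mu\big[\max_{a'}f(s,a')-f(s,a)\big]+\beta\|f-\mathcal T^\star f\|_{2,\mu}^2 ,$$

*where $\mathcal T^\star$ is the Bellman optimality operator. The last objective is convex in $f$.*

*(ii) Fix rational $\gamma\in(0,1)$ and rational $\beta V>1/2$. There is a constant $c>0$ such that it is NP-hard to approximate $\Phi^\star$ within $cV$, or to find $\pi$ with $\Phi(\pi)\ge\Phi^\star-cV$. This holds when the MDP is given explicitly and $\mathcal F$ is a polytope satisfying Assumptions 1 and 2 for all stationary policies. On these instances $\Phi^\star<\min_f\max_\pi G$.*

*Proof of (i).* By monotonicity, any policy greedy for $f$ maximizes $G(\cdot,f)$. This gives the second equality. It also gives convexity, since $\max_\pi G(\pi,f)$ is a maximum of convex functions of $f$.

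The map $(\pi,f)\mapsto\{\text{policies greedy for }f\}\times\arg\min_{\mathcal F}G(\pi,\cdot)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. That point is a saddle point of $G$, which gives the first equality. ∎

Part (ii) is proved in Appendix C.2.

**Maximin vs. minimax** Cheng et al. distinguish ATAC from CQL (Kumar et al., 2020) by the order of the maximum and the minimum. For convex classes, the two orders are guaranteed to give the same value exactly when $\beta\le1/(2V)$.

## 4 The Last Iterate of ATAC

### 4.1 Safety Below the Threshold

The measure $m_\pi$ in Lemma 4 is unknown to the actor. This does no harm, because the actor has low regret in every state and $m_\pi$ is nonnegative.

**Theorem 7.** *Let $\beta\le1/(2V)$. The population run satisfies $\Phi(\pi_K)\ge\Phi^\star-2\omega_K$ for every $K$. Under Assumption 1, it follows that*

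$$(1-\gamma)(J(\pi_K)-J(\mu))\ \ge\ \Phi^\star-2\omega_K\ \ge\ -2\omega_K .$$

*Under Assumptions 1 and 2, with probability at least $1-\delta$, the run on $\mathcal D$ satisfies the same bounds with $O\big(V(1+\log K)\sqrt{d/N}\big)$ added to $2\omega_K$.*

The first claim needs no realizability, completeness or coverage. By (1), the last iterate improves on $\mu$ by at least the amount that the Stackelberg solution certifies, up to the stated error.

### 4.2 Failure Above the Threshold

**Theorem 8.** *Fix $\gamma\in(0,1)$, $\varepsilon>0$ and $\beta_0>1/2$. There is a constant $C=C(\gamma,\varepsilon,\beta_0)$ with the following property. Let $\beta\ge\beta_0/V$, $\eta\le1/V$ and $\eta VK\ge C$. Then there exist*

- *an MDP whose numbers of states and actions depend only on $(\gamma,\varepsilon,\beta_0)$,*
- *a deterministic behavior policy $\mu$, and*
- *a polytope $\mathcal F$ satisfying Assumptions 1 and 2 for all stationary policies,*

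*such that, however ties are broken in the critic step,*

$$J(\pi_K)\le J(\mu)-(\gamma-\varepsilon)V .$$

*This holds for the population run. It also holds with probability at least $1-\delta$ for the run on $N\ge C\beta V\log(2/\delta)$ samples.*

The theorem covers the step size of Cheng et al. for all large $K$. It also covers every $\beta=o(N)$ that stays above $\beta_0/V$, including their recommended $\beta=\Theta(N^{2/3})$. In this same regime, their Proposition 6 shows that the mixture of the iterates is safe.

**Proof sketch** Above the threshold, a state $\mathsf v$ can receive a negative weight in (3). The critic then pays for lowering the value of whichever action the actor plays at $\mathsf v$.

We add $M$ states of mass about $1/M$, each with a bad action. The class $\mathcal F$ lets the critic report the $i$-th bad action only by also lowering action $i$ at $\mathsf v$. While the actor plays $i$ at $\mathsf v$, the report is not worth its price, and the actor drifts toward the bad action. The actor then moves to action $i+1$ at $\mathsf v$ and the report begins, but by now the bad action has a large lead in the logits.

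The phases shrink geometrically, so no lead is used up by time $K$. One small negative weight thus hides all $M$ mistakes in turn, which is why the loss does not vanish near the threshold. The full proof is in Appendix C.1.

### 4.3 Clipped ATAC

Equation (3) suggests forbidding negative weights. For $\beta>0$, let

$$\Xi=\big\{\max(2\beta(g-g'),-1):\ g,g'\in\mathcal F\big\}.$$

*Clipped ATAC* is the iteration (2) with $G_{\mathcal D}$ replaced by

$$G^+_{\mathcal D}(\pi,f)=(1-\gamma)f(s_0,\pi)+\mathbb E_{\mathcal D}[\gamma f(s',\pi)-f(s,a)]+\max_{\xi\in\Xi}\mathbb E_{\mathcal D}\Big[\xi\big(r+\gamma f(s',\pi)-f(s,a)\big)-\frac{\xi^2}{4\beta}\Big].$$

This objective is $(1+2\beta V)$-monotone on every dataset, and it needs no function class other than $\mathcal F$. Under completeness, its population version replaces the penalty $\beta x^2$ on the residual $x=f-\mathcal T^\pi f$ by the one-sided Huber loss

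$$\begin{cases}\beta x^2,&x\le1/(2\beta),\\ x-1/(4\beta),&x>1/(2\beta).\end{cases}$$

Below the threshold, the clipping is never active.

**Theorem 9.** *Let $\beta>0$ and*

$$\mathcal E=O\Big(V\sqrt{\tfrac dN}+\tfrac{\beta V^2d}{N}\Big)+(1+2\beta V)\,\omega_K .$$

*Under Assumption 1, with probability at least $1-\delta$, the last iterate of clipped ATAC satisfies*

$$(1-\gamma)(J(\mu)-J(\pi_K))\le\mathcal E .$$

*If Assumption 2 also holds, then on the same event every policy $\pi$ satisfies*

$$(1-\gamma)(J(\pi)-J(\pi_K))\le\frac{\chi^2(d^\pi\|\mu)}{2\beta}+\mathcal E .$$

**Comparison with prior theoretical results** The first bound has the same statistical terms as Proposition 6 of Cheng et al., and it holds for the last iterate. For the second, fix $C_0\ge1$, take $\beta=\sqrt{C_0N/d}/V$ and take $K$ polynomially large. The suboptimality is then $O\big(\frac V{1-\gamma}\sqrt{C_0d/N}\big)$ against all policies with $\chi^2(d^\pi\|\mu)\le C_0$. Zhu et al. (2023) obtain this rate for a mixture of iterates, using a realizable class of density ratios in place of completeness. Clipping has a price: our bound needs coverage in density, whereas the coefficient of Cheng et al. can be finite for policies that leave the support of the data.

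## 5 Discussion and Conclusion

Robust policy improvement holds for the mixture of ATAC's iterates over a very wide range of $\beta$. For the last iterate, it is guaranteed exactly when $\beta\le1/(2V_{\max})$. Beyond that point, raising the critic's predicted value at a state can lower the pessimistic objective, so the actor's update can work against the game it is meant to solve. Clipping removes this conflict.

Another safeguard is to keep ATAC unchanged and return the iterate with the largest value of $G_{\mathcal D}(\pi_k,f_k)$. Theorem 8 does not apply to that rule. By Theorem 6, however, no polynomial-time rule attains $\Phi^\star$ in general unless P = NP.

Our results have limitations. The upper bounds need a convex critic class, a state-wise actor and, as in the original analysis, an oracle for the critic step. The counterexample is a worst case whose numerical parameters depend on $\beta$ and $\eta K$. We make no claim about the deep implementation of ATAC. It remains open whether a last-iterate guarantee can be combined with off-support coverage for general convex classes.

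## A Related Works

Pessimistic actor-critic methods with general function approximation are analyzed through average regret, and their guarantees concern a mixture of iterates (Xie et al., 2021; Cheng et al., 2022; Zhu et al., 2023; Nguyen-Tang and Arora, 2023; Li et al., 2026). Other methods return one policy by using bonuses in linear MDPs (Jin et al., 2021) or by extracting it from learned density ratios (Zhan et al., 2022). We know of no earlier threshold in $\beta$ for the last iterate or for the complexity of the game.

The dual form (3) belongs to the line of AlgaeDICE (Nachum et al., 2019), and Sikchi et al. (2024) identify ATAC as an instance of it. Our clipped loss is the $\chi^2$ conjugate restricted to nonnegative weights, which Lee et al. (2021) and Sikchi et al. use for state-value objectives. For imitation with unrestricted soft Q-functions, Garg et al. (2021) obtain a saddle point and a concave critic-only objective. That is the closest precedent for Theorem 6(i). We do not claim the dual form or the loss as new. Our contribution is to show that the sign of the weights decides tractability and last-iterate safety, and to locate the boundary exactly.

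The suffix-averaging step in Lemma 10 is due to Shamir and Zhang (2013). Lower bounds that accumulate many small errors at the last iterate appear in Harvey et al. (2019). Multiplicative weights can diverge from equilibrium when both players of a bilinear game use it (Bailey and Piliouras, 2018). Our counterexample is different, because the critic best-responds and the bilinear case $\beta=0$ is safe. Non-rectangular robust MDPs are known to be hard, and subgradient methods can fail on them (Wiesemann et al., 2013; Kitamura et al., 2026). There the adversary chooses transitions, whereas here it solves a convex quadratic problem over value functions.

## B Guarantees for the Last Iterate

### B.1 From Monotonicity to the Last Iterate

**Lemma 10.** *Let $H$ be $B$-monotone. Let the actor follow (2), with critics $f_k\in\mathcal F$ that satisfy $H(\pi_k,f_k)\le\Phi_H(\pi_k)+\alpha$. Put $b=\alpha+B\eta V^2/8$, and let $S_j$ be the average of $\Phi_H(\pi_j),\dots,\Phi_H(\pi_K)$. Then*

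$$\max_\pi\Phi_H(\pi)-S_1\le\frac{B\log|\mathcal A|}{\eta K}+b,\qquad S_1-\Phi_H(\pi_K)\le b(1+\log K).$$

*Proof.* Fix a state $s$ and a policy $\pi$, and write $\mathrm{KL}_k=\mathrm{KL}(\pi(\cdot|s)\|\pi_k(\cdot|s))$. Hoeffding's lemma gives

$$\mathrm{KL}_{k+1}-\mathrm{KL}_k=\log\mathbb E_{a\sim\pi_k}e^{\eta f_k(s,a)}-\eta f_k(s,\pi)\le\eta\big(f_k(s,\pi_k)-f_k(s,\pi)\big)+\frac{\eta^2V^2}8 .$$

Summing over $k$,

$$\sum_{k=j}^K\big(f_k(s,\pi)-f_k(s,\pi_k)\big)\le\frac{\mathrm{KL}_j}\eta+(K-j+1)\frac{\eta V^2}8 .\tag{4}$$

By Lemma 4,

$$\Phi_H(\pi)-\Phi_H(\pi_k)\le\alpha+\langle m_\pi,f_k(\cdot,\pi)-f_k(\cdot,\pi_k)\rangle,$$

where $m_\pi\ge0$ does not depend on $k$. Average this over $k=j,\dots,K$ and apply (4). Taking $j=1$ proves the first claim. Taking $\pi=\pi_j$ gives $\Phi_H(\pi_j)-S_j\le b$. Since $(K-j)(S_j-S_{j+1})=\Phi_H(\pi_j)-S_j$, we get $S_j-S_{j+1}\le b/(K-j)$. Summing over $j<K$ proves the second claim. ∎

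### B.2 Proof of Theorem 7

For the population run, apply Proposition 5, then Lemma 10 with $\alpha=0$, and then (1).

For the run on $\mathcal D$, the expectation of the bracket under the maximum in $G_{\mathcal D}$ is $\|f-\mathcal T^\pi f\|^2_{2,\mu}-\|g-\mathcal T^\pi f\|^2_{2,\mu}$. By completeness, its maximum over $g$ is $\|f-\mathcal T^\pi f\|_{2,\mu}^2$. Hoeffding's inequality and a union bound over the covers of $(f,g,\pi)$ give

$$\sup_{\Pi\times\mathcal F}|G_{\mathcal D}-G|=O\big((V+\beta V^2)\sqrt{d/N}\big)=O\big(V\sqrt{d/N}\big)$$

with probability at least $1-\delta$. Apply Lemma 10 to $H=G$, with $\alpha$ equal to twice this supremum. ∎

### B.3 Proof of Theorem 9

**Concentration** Let $Z=\xi\,(r+\gamma f(s',\pi)-f(s,a))-\xi^2/(4\beta)$. Since $|\xi|\le2\beta V$, we have $|Z|\le\frac32V|\xi|\le3\beta V^2$. Bernstein's inequality, a union bound and the AM–GM inequality give

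$$|\mathbb E_{\mathcal D}Z-\mathbb E_\mu Z|\le\frac{\|\xi\|_{2,\mu}^2}{8\beta}+O\Big(\frac{\beta V^2d}N\Big)\qquad\text{for all }(\xi,f,\pi)\in\Xi\times\mathcal F\times\Pi .$$

Here we used that moving $(g,g',f,\pi)$ to the nearest cover points changes $Z$ and $\xi^2/\beta$ by $O(\beta V^2/N)$. By Hoeffding's inequality, the first two terms of $G_{\mathcal D}^+$ together are uniformly within $O(V\sqrt{d/N})$ of $\mathcal L_\mu(\pi,f)$.

Both bounds hold with probability at least $1-\delta$. Let $\varepsilon_N$ be the sum of their $O(\cdot)$ terms, and write $\Phi^+_k=G^+_{\mathcal D}(\pi_k,f_k)$.

**Upper bound on $\Phi_K^+$** For $\pi=\pi_K$ and $f=Q^{\pi_K}$, we have $\mathbb E_\mu Z=-\|\xi\|^2_{2,\mu}/(4\beta)$. By the optimality of $f_K$,

$$\Phi^+_K\le G^+_{\mathcal D}(\pi_K,Q^{\pi_K})\le(1-\gamma)(J(\pi_K)-J(\mu))+\varepsilon_N.\tag{5}$$

**Lower bound on $\Phi_k^+$** Fix $\pi$ with $\chi^2:=\chi^2(d^\pi\|\mu)<\infty$, and put $\zeta=d^\pi/\mu-1\ge-1$. Let $u=\mathcal T^{\pi_k}f_k-f_k$ and $\xi=\max(2\beta u,-1)$. By completeness, $\xi\in\Xi$. Pointwise,

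$$\xi u-\frac{3\xi^2}{8\beta}\ \ge\ \zeta u-\frac{\zeta^2}{2\beta}.$$

Indeed, if $2\beta u\ge-1$, the left side is $\beta u^2/2$, which is the maximum of the right side over all real $\zeta$. For smaller $u$, the left side minus the right side has slope $-(1+\zeta)\le0$ in $u$, so it stays nonnegative. Hence

$$\Phi^+_k\ge\mathcal L_\mu(\pi_k,f_k)+\mathbb E_\pi u-\mathbb E_\mu u-\frac{\chi^2}{2\beta}-\varepsilon_N .\tag{6}$$

For $\pi=\mu$, inequality (6) follows from the choice $\xi=0$ and needs no completeness.

**Decomposition of performance difference** The flow equation for $d^\pi$ gives

$$\mathbb E_\pi[f_k(s,\pi_k)-f_k(s,a)]=(1-\gamma)\big(f_k(s_0,\pi_k)-J(\pi)\big)+\mathbb E_\pi u .$$

Subtracting this from the same identity for $\mu$ yields, as in Lemma 12 of Cheng et al.,

$$\mathcal L_\mu(\pi_k,f_k)+\mathbb E_\pi u-\mathbb E_\mu u=(1-\gamma)(J(\pi)-J(\mu))-\mathbb E_\pi[f_k(s,\pi)-f_k(s,\pi_k)].$$

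Insert this in (6), average over $k$ and apply (4). Then use the second claim of Lemma 10 with $H=G^+_{\mathcal D}$, $B=1+2\beta V$ and $\alpha=0$:

$$\Phi_K^+\ge(1-\gamma)(J(\pi)-J(\mu))-\frac{\chi^2}{2\beta}-\varepsilon_N-(1+2\beta V)\omega_K .$$

Combining this with (5) proves both claims. ∎

## C Lower Bounds Above the Threshold

Dividing rewards and critics by $V$ maps $(\beta,\eta)$ to $(\beta V,\eta V)$, so we take $V=1$. Both constructions use the following conventions.

- The behavior policy always plays action $0$.
- There are absorbing states $\top$ and $\bot$ with rewards $1-\gamma$ and $0$. Every critic equals $1$ at $\top$ and $0$ at $\bot$.
- At a *terminal* state, an action with *payoff* $x\in[0,1]$ gives reward $(1-\gamma)x$ and moves to $\top$ with probability $x$, and otherwise to $\bot$. Thus $\mathcal T^\pi f=x$ at that pair, for every critic and policy.
- At every other state, the reward is $0$ and the transition does not depend on the action.

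A nonempty closed class that is invariant under the contraction $\mathcal T^\pi$ contains $Q^\pi$. It therefore suffices to check completeness.

### C.1 Proof of Theorem 8

We prove a loss of $\gamma-8\varepsilon$ for $\varepsilon<1/8$, which gives the theorem after renaming $\varepsilon$.

**Parameters** Let

$$\tau_0=\frac1{2\beta_0}<1,\quad\rho=\frac{1+\tau_0}2,\quad\kappa=1-\frac{\tau_0}\rho,\quad\theta=\frac{1-\rho}2,\quad w=\frac{\varepsilon\gamma\theta\kappa}8,$$

$$M=\Big\lceil\frac{17}w\Big\rceil,\quad\sigma=\frac w{25(M+2)},\quad n=\Big\lceil\max\Big\{M+2,\ 2+\frac1\varepsilon,\ \frac2\kappa\Big\}\Big\rceil .$$

These depend only on $(\gamma,\varepsilon,\beta_0)$. For $i=1,\dots,M$, put $t_i=1-\sigma^{2i-1}$ and $t_i'=1-\sigma^{2i}$, so that

$$\tfrac12<t_1<t_1'<\dots<t_M<t_M'<1 .$$

Finally, let $T=\eta(K-1)$ and $\nu=2\log(n-2)/(\theta T)$. We take $T$ large enough that $\nu\le1/4$.

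**The MDP** The actions are $0,\dots,n-1$. From $s_0$ the process moves to

- each of $\mathsf x_1,\dots,\mathsf x_M$ with probability $(1-2\varepsilon)/M$,
- $\mathsf l$ with probability $\varepsilon$,
- $\mathsf u$ with probability $\varepsilon/(2\beta\rho)\le\varepsilon$,
- $\bot$ otherwise.

From $\mathsf u$ it moves to $\mathsf v$ or $\mathsf c$ with equal probability. The states $\mathsf x_i,\mathsf l,\mathsf v,\mathsf c$ are terminal, with payoffs specified below.

**The critic class** A critic has parameters $\lambda_0,\dots,\lambda_M,y_0,y,z\in[0,1]$, subject to $y+z\ge1$. It has $f(s_0,\cdot)=y_0$ and $f(\mathsf u,\cdot)=y$. At $\mathsf v$ and $\mathsf c$ we write $f=\theta g$. With $e(x)=1-2x(1-\lambda_0)$, the remaining values are as follows.

| | action $0$ | action $1$ | actions $\ge2$ |
|---|---|---|---|
| $f(\mathsf x_i,\cdot)$ | $1-\varepsilon$ | $1-\varepsilon-(1-2\varepsilon)\lambda_i+\sigma e(t_i)$ | $1-\varepsilon+\varepsilon\lambda_i$ |
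| $f(\mathsf l,\cdot)$ | $0$ | $z$ | $z$ |
| $g(\mathsf c,\cdot)$ | $1/2$ | $1/2+\lambda_0/4+\nu$ | $1/2-\lambda_0/4$ |

At $\mathsf v$, with $\lambda_{M+1}:=0$,

$$g(\mathsf v,i)=\frac12-\frac{\lambda_i}4+\sigma\sum_{j=1}^{i-1}e(t_j')\qquad(1\le i\le M+1),$$

and $g(\mathsf v,a)=0$ for all other actions. Since $|e|\le1$, $\sigma\le\varepsilon$ and $\sigma M\le1/4$, all values of $f$ and $g$ lie in $[0,1]$. The map from parameters to critics is affine, so $\mathcal F$ is a polytope.

The true payoffs are the values of $f$ when $\lambda_0=\dots=\lambda_M=z=1$. Every $\mathcal T^\pi f$ is the critic with those parameters and some $y_0,y\in[0,1]$. Hence $\mathcal F$ is complete for all policies.

**The critic's response** Let $q(s)$ be the frequency of state $s$ in the data, divided by $\gamma(1-\gamma)$. Let $P_{\mathsf v},P_{\mathsf c}$ be the fractions of the transitions from $\mathsf u$ that reach $\mathsf v,\mathsf c$. In the population run,

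$$q(\mathsf x_i)=\frac{1-2\varepsilon}M,\quad q(\mathsf l)=\varepsilon,\quad q(\mathsf u)=\frac\varepsilon{2\beta\rho},\quad q(\mathsf v)=q(\mathsf c)=\frac{\gamma q(\mathsf u)}2,\quad P_{\mathsf v}=P_{\mathsf c}=\frac12 .$$

On the support of $\mu$, critics differ only at $s_0$ and $\mathsf u$, and $(y_0,y)$ ranges over all of $[0,1]^2$. So in both $G$ and $G_{\mathcal D}$, the Bellman term is the weighted sum of the squared distances of $y_0$ and $y$ from their mean targets. The first distance vanishes at the optimal $y_0$.

Put $p=1-\pi(0|\mathsf l)$ and $Y=\gamma\sum_{s\in\{\mathsf v,\mathsf c\}}P_sf(s,\pi)\in[0,\theta]$. Up to scaling and an additive constant, the critic minimizes

$$\sum_iq(\mathsf x_i)f(\mathsf x_i,\pi)+q(\mathsf l)pz+\sum_{s\in\{\mathsf v,\mathsf c\}}q(s)f(s,\pi)+\beta q(\mathsf u)(y-Y)^2 .$$

Along any run we have $p\ge1-1/n\ge1-\kappa/2$, because $z\ge0$. For each $\lambda$, the optimum has

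$$z=1-y,\qquad y=Y+\frac{p\,q(\mathsf l)}{2\beta q(\mathsf u)},$$

provided this $y$ is at most $1$. In the population run it equals $Y+p\rho\le\theta+\rho<1$. Substituting, we find that $\lambda$ minimizes

$$\sum_iq(\mathsf x_i)f(\mathsf x_i,\pi)-w_{\mathsf v}\,g(\mathsf v,\pi)-w_{\mathsf c}\,g(\mathsf c,\pi),\qquad w_s=\theta\big(\gamma P_sq(\mathsf l)p-q(s)\big).\tag{7}$$

In the population run, $w_s=\frac{\varepsilon\gamma\theta}2\big(p-\frac1{2\beta\rho}\big)\in[2w,\frac12]$. This is the step that needs $\beta>1/2$.

The rest of the proof uses only (7) and the bounds

$$0<q(\mathsf x_i)\le2/M,\qquad w\le w_{\mathsf v},w_{\mathsf c}\le1.\tag{8}$$

These bounds, and $y\le1$, persist if every $q(s)$ and $P_s$ above has a sufficiently small relative error, depending only on $(\gamma,\varepsilon,\beta_0)$. Each event being counted has probability $\Omega(1/\beta)$. By the multiplicative Chernoff bound, (7) and (8) therefore hold throughout the run on $\mathcal D$, with probability at least $1-\delta$, once $N\ge C\beta\log(2/\delta)$.

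Objective (7) is affine in $\lambda$. Let $D_i$ be the coefficient of $\lambda_i$, so that $\lambda_i=0$ if $D_i>0$ and $\lambda_i=1$ if $D_i<0$. For $1\le i\le M$,

$$D_i=q(\mathsf x_i)\big[\varepsilon\,\pi(a\ge2|\mathsf x_i)-(1-2\varepsilon)\pi(1|\mathsf x_i)\big]+\frac{w_{\mathsf v}}4\pi(i|\mathsf v).$$

Also $D_0=-\frac{w_{\mathsf c}}4\Delta+R$, where $\Delta=\pi(1|\mathsf c)-\pi(a\ge2|\mathsf c)$ and

$$|R|\le2\sigma\Big[2\max_i\pi(1|\mathsf x_i)+M\,\pi(2\le a\le M+1|\mathsf v)\Big]<\frac w{12}.\tag{9}$$

**Rescaled time** Assign iteration $k$ the grid time $t=(k-1)/(K-1)$. Extend each $\lambda_i$ to a right-continuous step function on $[0,1]$. At grid time $t$, the logits of the policy are exactly $T$ times the integral of the critic over $[0,t]$. The grid has mesh at most $1/T$, since $\eta\le1$. Below, $o(1)$ and $\Omega(T)$ refer to $T\to\infty$, uniformly over all runs that satisfy (7) and (8).

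Let $\Lambda(t)=\int_0^t(1-\lambda_0)$. The integral of $e(x)$ over $[0,t]$ is $t-2x\Lambda(t)$. So at $\mathsf x_i$, the logit of action $1$ minus that of any action $\ge2$ is

$$T\Big[\sigma\big(t-2t_i\Lambda(t)\big)-(1-\varepsilon)\int_0^t\lambda_i\Big].\tag{10}$$

If this is nonpositive, then $\pi(a\ge2|\mathsf x_i)\ge(n-2)\pi(1|\mathsf x_i)\ge\pi(1|\mathsf x_i)/\varepsilon$, and so $D_i>0$. Therefore, at grid times,

$$t\le2t_i\Lambda(t)\quad\Longrightarrow\quad\lambda_i(t)=0.\tag{11}$$

**Step 1: $\lambda_0$ switches from $0$ to $1$ at time $1/2+o(1)$.** At $\mathsf c$, measure logits relative to action $0$. Action $1$ has logit $2t\log(n-2)+\frac{\theta T}4\int_0^t\lambda_0$, and each action $\ge2$ has logit $-\frac{\theta T}4\int_0^t\lambda_0$. Hence

$$\Delta(t)\ge\Delta^\circ(t):=\frac{(n-2)^{2t}-(n-2)}{(n-2)^{2t}+n-1},$$

with equality if $\lambda_0$ vanishes before $t$. The function $\Delta^\circ$ is strictly increasing and $\Delta^\circ(1/2)=0$. Also $\Delta^\circ(1/4)\le-1/3$, because $n-2\ge9$. By (9) and induction over grid times, $\lambda_0=0$ on $[0,1/4]$.

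Fix $h\in(0,1/8)$ small enough that $\frac12+3h<2t_1(\frac12-h)$. Consider a grid time $t\in[\frac14,\frac12+3h]$, and suppose that $\lambda_0=0$ on $[0,\min(t,\frac12-h))$. For all $\bar t\le t$ we then have $\Lambda(\bar t)\ge\min(\bar t,\frac12-h)$, so $\bar t-2t_1\Lambda(\bar t)\le0$. At $\bar t=t$ this quantity is at most a negative constant.

By (11), $\lambda_1,\dots,\lambda_M$ vanish up to time $t$. Thus action $1$ trails action $0$ by $\Omega(T)$ at each $\mathsf x_i$, and actions $2,\dots,M+1$ trail action $1$ by $\Omega(T)$ at $\mathsf v$. By (9), $R=o(1)$ at time $t$. For large $T$, this has three consequences.

- By induction, $\lambda_0=0$ on $[0,\frac12-h]$, since $\Delta\le\Delta^\circ(\frac12-h)<0$ there.
- At grid times in $[\frac12+h,\frac12+3h]$ we have $\Delta\ge\Delta^\circ(\frac12+h)>0$, so $\lambda_0=1$.
- At all later grid times, $\int_0^t\lambda_0\ge h$, so $\Delta\ge1/3$. Then (9) gives $\lambda_0=1$.

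Since $h$ can be arbitrarily small,

$$\Lambda(t)=\min(t,1/2)+o(1)\quad\text{uniformly in }t.\tag{12}$$

**Step 2: $\lambda_i$ stays at $0$ until time $t_i'-o(1)$.** Fix $i$ and $h>0$. Suppose that the first grid time $t$ with $\lambda_i(t)>0$ satisfies $t\le t_i'-h$. By (11), $t>2t_i\Lambda(t)$. This is impossible for $t\le1/4$, where $\Lambda(t)=t$. With (12), it forces $t\ge t_i-o(1)$.

Hence $t-2t_j'\Lambda(t)=t-t_j'+o(1)$. This is at least a positive constant for $j<i$, and at most $-h+o(1)$ for $j\ge i$. Before time $t$, the parameter $\lambda_i$ has vanished, and the other $\lambda_j$ with $j\ge1$ have only lowered other actions at $\mathsf v$. So action $i$ leads all other actions in $\{1,\dots,M+1\}$ at $\mathsf v$ by $\Omega(T)$. It also leads the actions of value $0$ by $\Omega(T)$, because $g(\mathsf v,i)\ge1/4$ so far.

For large $T$, it follows that $\pi(i|\mathsf v)\ge1/2$ and $D_i\ge w/8-2/M>0$. This contradicts $\lambda_i(t)>0$. We conclude that

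$$\int_0^1\lambda_i\le1-t_i'+o(1)=\sigma^{2i}+o(1).$$

**Step 3: the last iterate.** By (12) and Step 2, the value of (10) at $t=1$ is at least

$$T\big[\sigma(1-t_i)-(1-\varepsilon)\sigma^{2i}-o(1)\big]=T\big[\varepsilon\sigma^{2i}-o(1)\big].$$

At $\mathsf x_i$, the logit of action $0$ is at most that of the actions $\ge2$. So $\pi_K(1|\mathsf x_i)=1-o(1)$ for every $i$.

The true payoff of action $1$ at $\mathsf x_i$ is $\varepsilon+\sigma\le2\varepsilon$, and that of action $0$ is $1-\varepsilon$. The other branches from $s_0$ have total probability $2\varepsilon$. For large $T$, therefore,

$$J(\pi_K)\le\gamma(4\varepsilon+o(1))\le5\gamma\varepsilon,\qquad J(\mu)\ge\gamma(1-2\varepsilon)(1-\varepsilon)\ge\gamma(1-3\varepsilon).$$

The difference is at least $\gamma-8\varepsilon$. ∎

### C.2 Proof of Theorem 6(ii)

We use the theorem of Håstad (2001) that Max-Cut is NP-hard to approximate within any factor below $17/16$. Take a graph with edge set $E$ and no isolated vertices, allowing parallel edges. Let $\mathrm{cut}\in[\frac12,1]$ be the largest fraction of edges in a cut. Orient the edges, and let $o_{e,i}$ be $+1$ if $i$ is the tail of $e$ and $-1$ if it is the head. Put

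$$\tau=\frac1{2\beta}<1,\qquad\bar Y=\frac{\gamma(1-\tau)}2,\qquad\zeta=\min\Big\{\tau,\frac{\bar Y}{100}\Big\}.$$

**The instance** The actions are $0,+,-$. From $s_0$ the process moves to vertex $i$ with probability $\deg(i)/(4|E|)$, to an edge state $\mathsf u_e$ with probability $\tau/(4|E|)$, and otherwise to $\bot$. From $\mathsf u_e$ it moves to $\mathsf v_e$. The vertices and the states $\mathsf v_e$ are terminal. Action $0$ has payoff $0$ at all of them. The actions $\pm$ have payoff $1$ at a vertex and $(1-\tau)/2$ at $\mathsf v_e$.

A critic is a $[0,1]$-valued function that equals the true payoff at each pair $(i,0)$ and at every action of each $\mathsf v_e$. It takes action-independent values $y_0$ at $s_0$ and $y_e$ at $\mathsf u_e$. With $\tilde y_e=y_e-\tau-\bar Y/2\in[-1,1]$, it must also satisfy

$$f(i,\pm)\ge\frac34-\frac1{2\deg(i)}\sum_{e\ni i}\big(\tau y_e\pm\zeta o_{e,i}\tilde y_e\big).\tag{13}$$

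The right side lies in $[1/4,1]$. Since $(\mathcal T^\pi f)(i,\pm)=1$, this polytope is complete for all policies.

**The value of the game** The optimal $y_0$ removes the Bellman error at $s_0$. What remains of $G$ is increasing in each $f(i,\pi)$. So the critic may take equality in (13), and the maximizing policy may take $\pi(0|i)=0$. Define

$$x_i=\pi(+|i)-\pi(-|i),\qquad t_e=\frac12\sum_{i\in e}o_{e,i}x_i,\qquad\tilde Y_e=\gamma f(\mathsf v_e,\pi)-\frac{\bar Y}2 .$$

The policy chooses $x_i\in[-1,1]$ and $\tilde Y_e\in[-\bar Y/2,\bar Y/2]$ freely. Substituting and using $\tau\beta=1/2$ gives

$$\frac{8\,G}{\gamma(1-\gamma)}=3-\tau^2+\frac1{|E|}\sum_e\Big[(\tilde y_e-\tilde Y_e)^2-2\zeta t_e\tilde y_e\Big].\tag{14}$$

The minimizer is $\tilde y_e=\tilde Y_e+\zeta t_e$. It is feasible, since it corresponds to $y_e\in[\tau-\zeta,\ \tau+\bar Y+\zeta]\subseteq[0,1]$. The bracket then equals $-2\zeta t_e\tilde Y_e-\zeta^2t_e^2$, whose maximum over $\tilde Y_e$ is $\zeta\bar Y|t_e|-\zeta^2t_e^2$. Hence

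$$\frac{8\,\Phi^\star}{\gamma(1-\gamma)}=3-\tau^2+\zeta\bar YW,\qquad W=\max_x\frac1{|E|}\sum_e\Big(|t_e|-\frac\zeta{\bar Y}t_e^2\Big).$$

The convex function $\frac1{|E|}\sum_e|t_e|$ is maximized at a sign vector $x$, and its maximum is $\mathrm{cut}$. So $0.99\,\mathrm{cut}\le W\le\mathrm{cut}$.

An estimate of $W$ within $0.005$ confines $\mathrm{cut}$ to an interval of length $0.02$ that lies above $0.48$. This approximates Max-Cut within a factor of $25/24<17/16$. We may therefore take $c=\gamma(1-\gamma)\zeta\bar Y/1600$. A $c$-optimal policy yields such an estimate too, because $\Phi(\pi)$ is the value of a convex quadratic program.

**The duality gap** Given any critic, let the policy take $\pi(0|i)=0$ and $x=0$, and let each $\tilde Y_e$ be the endpoint farther from $\tilde y_e$. For a general critic, (14) holds with "$\ge$". Therefore

$$\frac8{\gamma(1-\gamma)}\min_f\max_\pi G\ \ge\ 3-\tau^2+\frac{\bar Y^2}4\ >\ 3-\tau^2+\zeta\bar Y\ \ge\ \frac{8\,\Phi^\star}{\gamma(1-\gamma)}.$$

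This completes the proof. ∎
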